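# Nearly Optimal Space for Every Coordinatewise Difference of Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two streams describe vectors $a,b\in\{0,\dots,M\}^n$, and we want to approximate $\sum_i g(a_i,b_i)$ to within a factor $1\pm\epsilon$. We determine the one-pass space and the sketch size that this requires, for every nonnegative $g$ with $g(x,x)=0$. The answer is a shortest-path formula. Our upper and lower bounds match up to a constant factor in $\epsilon$ and a factor polylogarithmic in $n$, $M$, $1/\epsilon$, and the ratio $U$ of the largest to the smallest positive value of $g$. No monotonicity, symmetry, or smoothness is assumed.

The formula holds with the same precision for streams of increments and decrements. There it covers $\sum_i\phi(z_i)$ for every nonnegative $\phi$ on $\{-M,\dots,M\}^d$ with $\phi(0)=0$, for any fixed $d$. This includes the nearly periodic functions that earlier zero-one laws leave out. For fixed $\epsilon$, we also determine the space needed with any larger constant number of passes, up to the same polylogarithmic factor. All of our bounds concern space, not time.

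## 1 Introduction

A monitor that compares two large tables, such as the traffic counts of two routers, usually adds up a penalty $g(a_i,b_i)$ over all keys $i$. Feigenbaum, Kannan, Strauss, and Viswanathan [FKSV99] showed that polylogarithmic space suffices to approximate this sum when $g(x,y)=|x-y|$, even if an adversary interleaves the tables. They also found that the choice of penalty matters a great deal. One can estimate in small space how many entries differ, but estimating how many differ by more than 20% takes linear space.

What property of $g$ decides the cost? This question has been studied mostly for functions of a single frequency [AMS96, BO10, BCWY16]. The known general criteria separate small space from large space, and they exclude some functions. For penalties with two arguments, there are necessary conditions [GIM08] and algorithms for special families [AKMVV16].

We give a quantitative answer. Take two argument pairs, say $(x,y)$ and $(x',y)$, on which $\sqrt g$ differs by a fraction of at least $\epsilon$. Write the size of that difference as $\epsilon\sqrt T$. Now walk from $x$ to $x'$, paying $\sqrt{g(u,v)/T+1/n}$ for a step in either direction between $u$ and $v$. Let $\kappa(g,n,\epsilon)$ be the inverse square of the cost of the cheapest walk, over all such pairs. Our main result is the following.

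> Let $g$ vanish on the diagonal and have its positive values in $[1,U]$, and let $\epsilon\le1/2$. Approximating $\sum_i g(a_i,b_i)$ in one pass requires $\Omega(\kappa(g,n,C\epsilon))$ bits, and $\kappa(g,n,\epsilon/C)\cdot\mathrm{polylog}(nMU/\epsilon)$ bits suffice. Here $C$ is an absolute constant. The same bounds hold for sketches, and, with the walk taken among difference vectors, for streams of increments and decrements.

The proof has two main ingredients. The first is a sketch that locates each sampled coordinate approximately in the shortest-path metric defined by $g$. The second is an inequality about one-way communication:

> Give two players the endpoints of independent random edges of an even cycle. Shift probability from the odd edges to the even edges, which changes neither player's marginal distribution. The acceptance probability of an $s$-bit one-way protocol then changes at a rate of at most $\sqrt{sRR'}$, where $R$ and $R'$ are two electrical resistances of the cycle.

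Section 2 defines the models. Section 3 gives the algorithm and the lower bounds. Section 4 evaluates the formula on examples and discusses earlier work.

## 2 Models of Computation

### 2.1 The Streaming Model

We treat both of the input representations considered in [FKSV99].

A *value stream* consists of items $(i,a_i,+1)$ and $(i,b_i,-1)$ in arbitrary order, with $i\in[n]$ and values in $A=\{0,\dots,M\}$. Each index occurs at most once with each sign, and a missing value is $0$. The penalty is any $g:A\times A\to\mathbb R_{\ge0}$ with $g(x,x)=0$ for all $x$.

An *update stream*, also called a turnstile stream, consists of items $(i,u)$ with $u\in\mathbb Z^d$, where $d$ is fixed. Such an item adds $u$ to a vector $z_i$ that starts at $0$. The final vectors, but not necessarily the intermediate ones, lie in a set $D$. The goal is $\sum_i\phi(z_i)$ for a given $\phi:D\to\mathbb R_{\ge0}$. We allow two cases:

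- $D=\{-M,\dots,M\}^d$, and $\phi(0)=0$.
- $D=\{0,\dots,M\}^2$, and $\phi$ vanishes on the diagonal.

One notation serves for both representations. For update streams, put $A=\mathbb Z^d$, call $(x,y)$ *legal* if $x-y\in D$, and put $g(x,y)=\phi(x-y)$ and $(a_i,b_i)=(z_i,0)$. For value streams, all pairs in $A\times A$ are legal. In either case, write
$$g_i=g(a_i,b_i),\qquad F=\sum_i g_i .$$
We assume that $n\ge2$, that $g$ is not identically zero, and that its positive values have been scaled into $[1,U]$.

**Definition 1** $\mathrm{Space}_r(g,n,\epsilon)$ is the least number of bits of workspace with which a randomized $r$-pass algorithm can output a number within $\epsilon F$ of $F$, with probability at least $2/3$ on every stream. ∎

### 2.2 The Sketch Model

**Definition 2** Suppose Alice holds $a\in A^n$ and Bob holds $b\in A^n$, with every $(a_i,b_i)$ legal. Each sends one message to a referee, and all three share random bits. $\mathrm{Sketch}(g,n,\epsilon)$ is the least message length that lets the referee approximate $F$ as in Definition 1. ∎

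A sketch of $s$ bits gives an $s$-bit one-way protocol in either direction between Alice and Bob. So does a one-pass algorithm with $s$ bits of workspace. For update streams, Alice supplies the items $(i,a_i)$ and Bob the items $(i,-b_i)$. An $r$-pass algorithm gives an interactive protocol with at most $2rs$ bits.

### 2.3 Access to the Penalty

Our algorithm evaluates $g$ through an oracle, to polylogarithmically many bits. It is also given the number $\kappa$ defined below, which may be rounded up. All other storage, including the random seed, counts as workspace. The lower bounds hold even if randomness and tables depending on $g$ are free.

The notation $\tilde O$ hides a factor polynomial in $\log(nMU/\epsilon)$. No hidden constant depends on $g$. We write $\lambda$ for a sufficiently large constant multiple of $d\log(nMU/\epsilon)$, rounded to an integer, with $d=1$ for value streams.

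## 3 The $g$-Difference of Functions

### 3.1 The Formula and the Approach

Suppose we know that $F\le T$. A coordinate holding the pair $e$ uses a fraction $g(e)/T$ of this budget and a fraction $1/n$ of the coordinates. Independent noise adds in squares, which suggests the following lengths.

**Definition 3** For $T>0$ and a legal pair $e=(x,y)$, put
$$|e|_T=\sqrt{g(e)/T+1/n}.$$
Join $x$ and $y$ by an undirected edge of this length. Let $\rho_T$ be the resulting shortest-path metric on $A$. ∎

**Definition 4** Let $0<\alpha\le1$. An *$\alpha$-witness* consists of legal pairs $e,e'$ that agree in one argument, have values $x,x'$ in the other, and satisfy
$$g(e)>0,\qquad \sqrt{g(e')}\le(1-\alpha)\sqrt{g(e)}.$$
Its *scale* is $T=\big(\sqrt{g(e)}-\sqrt{g(e')}\big)^2/\alpha^2$. Define
$$\kappa(g,n,\alpha)=\max_{\alpha\text{-witnesses}}\ \rho_T(x,x')^{-2},$$
where each witness is measured at its own scale. For $\alpha>1$, put $\kappa(g,n,\alpha)=\kappa(g,n,1)$. ∎

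The scale of a witness lies between $g(e)$ and $g(e)/\alpha^2$. Every edge has length at least $n^{-1/2}$, and $(x,y),(y,y)$ is a witness whenever $g(x,y)>0$. Hence $(\alpha^2+1/n)^{-1}\le\kappa(g,n,\alpha)\le n$.

**Theorem 5** *There is an absolute constant $C$ such that, for every problem of Section 2.1 and every $0<\epsilon\le1/2$, both $\mathrm{Space}_1(g,n,\epsilon)$ and $\mathrm{Sketch}(g,n,\epsilon)$ are*
$$\Omega\big(\kappa(g,n,C\epsilon)\big)\quad\text{and}\quad\tilde O\big(\kappa(g,n,\epsilon/C)\big).$$

We take $C=10^5$. The upper bound is proved in Sections 3.2–3.5. The lower bound is Theorem 12 when $C\epsilon\le1$, and it follows from Theorem 13 otherwise.

The algorithm samples coordinates at rates $1,\frac12,\frac14,\dots$. At rate $2^{-j}$, it can locate every sampled coordinate to within distance about $(2^j\kappa)^{-1/2}$ using $\tilde O(\kappa)$ counters. The next lemma turns these locations into estimates of the $g_i$. The estimates are biased, but we will combine them with random signs so that their errors cancel.

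**Lemma 6** *Let $\kappa\ge\kappa(g,n,\alpha)$ and let $T>0$ be arbitrary. If an $\alpha$-witness has $\rho_T(x,x')<\kappa^{-1/2}$, then*
$$\sqrt{g(e)}-\sqrt{g(e')}\le\alpha\sqrt{\kappa T}\,\rho_T(x,x').$$

**Proof.** Let $T'$ be the scale of the witness. Comparing edge lengths gives
$$\kappa^{-1/2}\le\rho_{T'}(x,x')\le\max\big(1,\sqrt{T/T'}\big)\,\rho_T(x,x').$$
By hypothesis the maximum is not $1$. Thus $\sqrt{T'}\le\sqrt{\kappa T}\rho_T(x,x')$, and multiplying by $\alpha$ gives the claim. ∎

Consequently, any two legal pairs that differ in one argument, by a distance of at most $\delta<\kappa^{-1/2}$, satisfy
$$\sqrt{g(e')}\ge(1-\alpha)\sqrt{g(e)}-\alpha\delta\sqrt{\kappa T}.\tag{1}$$
For a witness this follows from the lemma, and otherwise it is immediate.

### 3.2 Construction of the Locating Sketch

We first represent the points of a metric space by unit vectors.

**Lemma 7** *Let $(V,\rho)$ be a finite metric space and let $\beta>0$. Define $u_x\in\mathbb R^V$ by $u_x(w)=e^{-\beta\rho(x,w)}$, and put $v_x=u_x/\|u_x\|$. Then*
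$$1-\tfrac12\beta^2\rho(x,y)^2\le\langle v_x,v_y\rangle\le|V|e^{-\beta\rho(x,y)}.$$
*In particular, $\|v_x-v_y\|\le\beta\rho(x,y)$.*

**Proof.** The upper bound follows from the triangle inequality and $\|u_x\|,\|u_y\|\ge1$. For the lower bound, put $t=\beta\rho(x,y)$. In every coordinate, $(e^tu_x-u_y)(u_y-e^{-t}u_x)\ge0$. Summing gives
$$2\cosh(t)\langle u_x,u_y\rangle\ge\|u_x\|^2+\|u_y\|^2\ge2\|u_x\|\|u_y\|.$$
Finally, $1/\cosh t\ge1-t^2/2$. ∎

Fix $T$, write $\rho=\rho_T$, and put $c_i=g_i/T+1/n$. Note that $\rho(a_i,b_i)^2\le c_i$.

**Proposition 8** *Let $S\subseteq[n]$, let $W\ge\sum_{i\in S}c_i$, and let $0<\delta<1$. Put $B=\lceil10^4\lambda^2W/\delta^2\rceil$. There is a sketch with $\lambda^2B$ counters that yields numbers $\hat g_i$ for $i\in S$. With probability at least $1-e^{-\lambda}$, the following hold for all $i\in S$:*

1. *We have $g(x,y)\le\hat g_i\le g_i$ for some legal $(x,y)$ with $\rho(a_i,x)\le\delta$ and $\rho(b_i,y)\le\delta$. For update streams, $y=b_i$.*
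2. *If $c_i\le\delta^2/(10^4\lambda^2)$, then $\hat g_i=0$.*

**Proof.** Put $\beta=\lambda/\delta$, so that $\beta^2W/B\le10^{-4}$. We use $\lambda^2$ independent repetitions. In each, every $i\in S$ is assigned independently and uniformly to one of $B$ counters.

To decode coordinate $i$, we test every possible value of that coordinate. We let $\hat g_i$ be the smallest penalty of an accepted candidate, or $0$ if none is accepted. Each test compares an average of $\lambda^2$ independent bounded variables with a threshold. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\lambda}$ all of these averages are within $0.05$ of their means. Assume that this happens.

*Update streams.* Choose an integer $q=\Theta(M\sqrt n)$ with $q>(\sqrt n+2)M$. Reduce the graph of Definition 3 modulo $q$, which gives a translation-invariant metric on $V=\mathbb Z_q^d$. A path of length less than $1$ has fewer than $\sqrt n$ edges. If its endpoints come from $D$, it therefore lifts to a path between the same points of $D$ in $\mathbb Z^d$. So the two metrics agree on whether two points of $D$ are within distance $\delta$.

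Apply Lemma 7 and put $K(z)=\langle v_0,v_z\rangle\in[0,1]$. The vector $v_z$ is a translate of $v_0$. By Parseval's identity,
$$K(z)=E_{\theta\sim\nu}\big[\exp(2\pi\sqrt{-1}\,\theta\cdot z/q)\big],$$
where $\nu(\theta)=|\hat v_0(\theta)|^2$ is the probability distribution given by the unitary Fourier transform of $v_0$.

In each repetition, draw independent $\theta_i\sim\nu$. An item $(i,u)$ with $i\in S$ adds $\theta_i\cdot u$ to the counter of $i$, modulo $q$. Let $Z$ be the final value of that counter. Accept the candidate $z\in D$ if the average of
$$\cos\big(2\pi(Z-\theta_i\cdot z)/q\big)$$
over the repetitions is at least $1/2$.

By independence, the mean of this variable is $K(z_i-z)\pi_i$, where $\pi_i$ is the expected product of $K(z_k)$ over the other indices $k$ assigned to the same counter. Lemma 7 gives
$$1\ge\pi_i\ge1-\frac1B\sum_{k\in S}(1-K(z_k))\ge1-10^{-4}.$$
Thus $z_i$ is accepted. A candidate at distance more than $\delta$ from $z_i$ has mean at most $|V|e^{-\lambda}\le0.1$ and is rejected. This proves (1) of the proposition. Under the hypothesis of (2), we have $K(z_i)\ge1-10^{-4}$, so the candidate $0$ is accepted.

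*Value streams.* Apply Lemma 7 with $V=A$. In each repetition, draw independent vectors $\Gamma_i\in\{\pm1\}^V$, each with uniform, 4-wise independent entries. An item $(i,x,\pm1)$ with $i\in S$ adds $\pm\langle\Gamma_i,v_x-v_0\rangle$ to the counter of $i$. The final value of that counter is
$$Z=\langle\Gamma_i,v_{a_i}-v_{b_i}\rangle+N,$$
where $N$ is the contribution of the other indices. We have $E[N^2]\le\beta^2W/B\le10^{-4}$, so $\Pr(|N|>0.1)\le0.01$.

Accept $(x,y)$ if $|Z-\langle\Gamma_i,v_x-v_y\rangle|$ exceeds $1/8$ in at most a tenth of the repetitions. The true pair is accepted, so $\hat g_i\le g_i$. Under the hypothesis of (2), $E[Z^2]\le2\cdot10^{-4}$, so $(0,0)$ is accepted too.

For any candidate, put $w=(v_{a_i}-v_{b_i})-(v_x-v_y)$. The variable $\langle\Gamma_i,w\rangle$ has second moment $\|w\|^2$ and fourth moment at most $3\|w\|^4$. If $\|w\|\ge1/2$, the Paley–Zygmund inequality gives $|\langle\Gamma_i,w\rangle|\ge1/4$ with probability at least $3/16$. The tested quantity is then at least $0.15$ with probability more than $0.17$, and the candidate is rejected. So every accepted candidate has $\|w\|<1/2$.

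If $\rho(a_i,b_i)\le\delta$, the pair $(b_i,b_i)$ establishes (1). Otherwise $\langle v_{a_i},v_{b_i}\rangle\le0.1$. Take the inner product of $w$ with $v_{a_i}$, and recall that all the $v$'s have nonnegative entries. This gives $\langle v_{a_i},v_x\rangle>0.4$ for every accepted $(x,y)$. Hence $\rho(a_i,x)\le\delta$ by Lemma 7, and symmetrically $\rho(b_i,y)\le\delta$. ∎

### 3.3 The Algorithm

Put $\alpha=\epsilon/C$, $\kappa=\kappa(g,n,\alpha)$, and $J=\lceil\log_2(100n)\rceil$. The algorithm tries every power of two as an upper bound $T$ on $F$. It is shown in Figure 1.

**Figure 1: The $g$-difference algorithm**

> **Initialize.** For each $T=1,2,4,\dots,2^{\lceil\log_2(nU)\rceil}$, make $\lambda$ independent copies of the following.
>
> - Draw independent uniform signs $\sigma_{j,i}$, for $0\le j<J$ and $i\in[n]$.
> - Put $S_0=[n]$ and $S_{j+1}=\{i\in S_j:\sigma_{j,i}=-1\}$.
> - For each $j<J$, set up an independent sketch from Proposition 8 for $S_j$, with $W_j=\lambda2^{-j}$ and $\delta_j^2=2^{-j}/(\lambda\kappa)$.
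>
> **For each item,** update every sketch whose set contains the item's index.
>
> **Finish.** In each copy, decode the estimates $\hat g_{j,i}$ and form
> $$\hat F=\sum_{j<J}2^j\sum_{i\in S_j}\sigma_{j,i}\,\hat g_{j,i}.$$
> Let $\hat F_T$ be the median over the copies for $T$. Output $\hat F_T$ for the largest $T$ with $\hat F_T\ge T/4$. If there is no such $T$, output $0$.

### 3.4 Correctness

**Theorem 9** *With probability at least $0.9$, the algorithm of Figure 1 outputs a number within $\epsilon F$ of $F$.*

**Proof.** Consider one copy with $T\ge F$, so that $\sum_ic_i\le2$. Each of the following events fails with probability at most $0.01$.

- $S_J$ is empty.
- $\sum_{i\in S_j}c_i\le W_j$ for all $j$. By Markov's inequality, the failure probability is at most $2J/\lambda$.
- Every sketch whose bound $W_j$ is valid satisfies Proposition 8.
- $2^jg_i\le100T$ whenever $i\in S_j$. Indeed, $i$ reaches the first level at which this is false with probability at most $g_i/(100T)$.

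Suppose all four hold. If the last set containing $i$ is $S_L$, then $\sum_{j\le L}2^j\sigma_{j,i}=2^L-(2^L-1)=1$. Therefore
$$F-\hat F=\sum_{j<J}2^j\sum_{i\in S_j}\sigma_{j,i}(g_i-\hat g_{j,i}).$$
Apply inequality (1) once for each argument of the pair supplied by Proposition 8. This gives
$$\sqrt{g_i}-\sqrt{\hat g_{j,i}}\le2\alpha\big(\sqrt{g_i}+\delta_j\sqrt{\kappa T}\big).$$
Multiplying by $\sqrt{g_i}+\sqrt{\hat g_{j,i}}\le2\sqrt{g_i}$, we obtain
$$|g_i-\hat g_{j,i}|\le4\alpha\Big(g_i+\sqrt{2^{-j}g_iT/\lambda}\Big).\tag{2}$$

To compute a second moment without conditioning, define $\xi_{j,i}=g_i-\hat g_{j,i}$ if $i\in S_j$, inequality (2) holds, and $2^jg_i\le100T$. Otherwise put $\xi_{j,i}=0$. On the four events, $F-\hat F$ equals
$$\Xi=\sum_{j,i}2^j\sigma_{j,i}\xi_{j,i}.$$
Each $\xi_{j,i}$ depends only on signs at levels below $j$ and on the randomness of the sketches. The terms of $\Xi$ are therefore orthogonal. Since $\Pr(i\in S_j)=2^{-j}$,
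$$E[\Xi^2]\le32\alpha^2\sum_i\Bigg(\sum_{j:\,2^jg_i\le100T}2^jg_i^2+\frac{Jg_iT}{\lambda}\Bigg)\le32\alpha^2\cdot201\,FT\le(81\alpha T)^2 .$$
By Chebyshev's inequality, $|F-\hat F|\le810\alpha T$ with probability at least $0.95$. Taking medians, with probability at least $0.9$ we have
$$|F-\hat F_T|\le1000\alpha T\le T/8$$
simultaneously for all the values $T\ge F$ that are tried.

If $F=0$, no $T$ passes the final test, and the output is correct. Otherwise $F\ge1$, and the least power of two $T\ge F$ passes, because $F>T/2$. So the selected $T$ is at least $F$. It also satisfies $F\ge T/4-T/8=T/8$. The error is thus at most $8000\alpha F\le\epsilon F$. ∎

### 3.5 Cost

**Theorem 10** *The algorithm can be implemented with success probability at least $2/3$ in $\tilde O(\kappa)$ bits, either as a one-pass algorithm or as a sketch.*

**Proof.** Every locating sketch has $B=O(\lambda^4\kappa)$, and there are $O(\lambda^3)$ of them. Counters are updated additively, so Alice's and Bob's contributions can be computed separately and then added.

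The vectors $v_x$ and the distribution $\nu$ need not be stored. Since $|V|\le e^\lambda$, a shortest-path distance can be computed in $\lambda^{O(1)}$ space by recursively trying all midpoints. An entry of $v_x$, a Fourier coefficient, and a cumulative probability of $\nu$ are then obtained from a bounded number of nested sums over $V$.

We compute these quantities, and the values of $g$, to absolute error $2^{-\lambda^2}$. For update streams, this changes the joint distribution of all the $\theta_i$ by less than $0.01$ in total variation. For value streams, it changes each tested quantity by less than $0.01$, and the test has a margin of $0.025$ on either side. Its effect on the sum defining $\hat F$ is less than $\alpha T$, which the proof of Theorem 9 allows.

It remains to reduce the randomness. Each index $i$ uses its own independent block of $\lambda^{O(1)}$ random bits. Let $s=\tilde O(\kappa)$ bound both the block length and the total size of the counters and accumulators. Nisan's generator [N92] produces $n$ such blocks from a seed of $O(s\log n)$ bits, and computes any one of them in that much space. It changes by at most $2^{-2s}$ the acceptance probability of any program that reads the blocks once, in order, keeping $O(s)$ bits between blocks.

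Fix the input and a possible final state $\omega$ of the counters. A program of this kind can go through $i=1,\dots,n$, accumulating the true counters while also running the decoder on $\omega$. This is possible because decoding coordinate $i$ needs only $\omega$ and block $i$. Let the program accept if the true counters equal $\omega$ and the output is correct. Summing over the at most $2^s$ choices of $\omega$ shows that the generator changes the success probability by at most $2^{-s}$. ∎

### 3.6 Optimality

We begin with the cycle inequality. Let $k\ge1$. Alice and Bob each own vertices $0,\dots,k$, and $(j,j')$ denotes an edge from Alice's vertex $j$ to Bob's vertex $j'$. The cycle consists of the *positive* edges $(j,j)$ and the *negative* edges $(j,j+1)$, with indices modulo $k+1$. An edge is *light* if it does not meet Bob's vertex $0$.

Give each edge $f$ a positive integer weight $m_f$, and let $m=\sum_fm_f$. For $|t|<\min_fm_f$, put $m_f(t)=m_f\pm t$ according to the sign of $f$. Define
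$$R=\sum_f\frac1{m_f(t)},\qquad R'=\sum_{f\text{ light}}\frac1{m_f(t)}.$$
Draw $m$ independent edges $(X_i,Y_i)$ from the distribution $\mu(f)=m_f(t)/m$. Alice receives $X$ and Bob receives $Y$.

**Proposition 11** *Suppose Alice sends $s$ bits to Bob, who then accepts or rejects. Even with shared randomness, the acceptance probability satisfies*
$$\Big|\frac{d}{dt}\Pr(\mathrm{accept})\Big|\le\sqrt{sRR'}.$$

**Proof.** It suffices to treat deterministic protocols. Let $\Pi=\Pi(X)$ be the message and let $O=O(\Pi,Y)\in\{0,1\}$ be the output. The derivative equals $\frac1m\sum_iD_i$, where
$$D_i=\sum_j\Big(E[O\mid X_i=j,Y_i=j]-E[O\mid X_i=j,Y_i=j+1]\Big).$$

Fix $i$ and put $Q=(\Pi,Y_{<i},X_{>i})$. Let $P_j$ be the distribution of $Q$ given $X_i=j$. Conditioning further on $Y_i$ does not change this distribution. The expectation $E[O\mid X,Y_{\le i}]$ averages over $Y_{>i}$ given $X_{>i}$, so it is a function $H(Q,Y_i)$. Put $\eta_j(w)=H(w,j)-H(w,j+1)$. These increments sum to zero around the cycle. Hence, with $P_*(w)=\min_jP_j(w)$,
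$$D_i=\sum_{j,w}P_j(w)\eta_j(w)=\sum_{j,w}\big(P_j(w)-P_*(w)\big)\eta_j(w).$$
Put $L(w)=\sum_{j=1}^k\big|\sqrt{P_j(w)}-\sqrt{P_{j-1}(w)}\big|$. Then $P_j-P_*\le2L\sqrt{P_j}$, and the Cauchy–Schwarz inequality gives
$$|D_i|\le2\|L\|_2\sum_j\sqrt{E_{P_j}[\eta_j^2]}.\tag{3}$$
We bound the sum by a variance and $\|L\|_2$ by an information term.

Let $\tau_i$ be the second moment of the $i$th increment of the martingale $E[O\mid X,Y_{\le i}]$. Then $\sum_i\tau_i\le1/4$. Given $X_i=j$, the variable $Y_i$ takes two values, so
$$\tau_i=\sum_j\gamma_jE_{P_j}[\eta_j^2],\qquad\frac1{\gamma_j}=\frac1{\mu(j,j)}+\frac1{\mu(j,j+1)}.$$
Since $\sum_j1/\gamma_j=mR$, the sum in (3) is at most $\sqrt{mR\tau_i}$.

Next, let $I_i=I(X_i;Q\mid Y_i)$. Writing $\mathcal H$ for entropy, independence of the coordinates gives
$$I_i=\mathcal H(\Pi\mid Y_{\le i},X_{>i})-\mathcal H(\Pi\mid Y_{<i},X_{\ge i}).$$
These terms telescope, so $\sum_iI_i\le s$.

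Given $Y_i=j\ge1$, the distribution of $Q$ is a mixture $\bar P$ of $P_{j-1}$ and $P_j$. Recall that $\mathrm{KL}(P\|\bar P)\ge\|\sqrt P-\sqrt{\bar P}\|_2^2$. The contribution of $Y_i=j$ to $I_i$ is therefore at least
$$\mu(j-1,j)\big\|\sqrt{P_{j-1}}-\sqrt{\bar P}\big\|_2^2+\mu(j,j)\big\|\sqrt{P_j}-\sqrt{\bar P}\big\|_2^2\ \ge\ \frac{\big\|\sqrt{P_j}-\sqrt{P_{j-1}}\big\|_2^2}{1/\mu(j-1,j)+1/\mu(j,j)}.\tag{4}$$
For $j=1,\dots,k$, the denominators sum to $mR'$. By the triangle and Cauchy–Schwarz inequalities, $\|L\|_2\le\sqrt{mR'I_i}$.

Substituting both bounds in (3), the derivative has absolute value at most
$$2\sqrt{RR'}\sum_i\sqrt{I_i\tau_i}\le\sqrt{sRR'}.\qquad∎$$

**Theorem 12** *If $\alpha=C\epsilon\le1$, then $\mathrm{Space}_1(g,n,\epsilon)$ and $\mathrm{Sketch}(g,n,\epsilon)$ are $\Omega(\kappa(g,n,\alpha))$.*

**Proof.** Write $\kappa=\kappa(g,n,\alpha)$. By Section 2.2, we may assume $s$-bit one-way protocols in both directions.

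First suppose $\kappa\le10^6/\alpha^2$, so that $\kappa=O(\min(n,\epsilon^{-2}))$. A one-way protocol that approximates the Hamming distance of two $m$-bit strings to within $1\pm\epsilon$ needs $\Omega(\min(m,\epsilon^{-2}))$ bits [W04, JKS08]. Choose $x,y$ with $g(x,y)>0$. Each player encodes a bit in two coordinates, holding $x,y$ or $y,x$. Then $F$ is the Hamming distance times $g(x,y)+g(y,x)$, and the bound follows with $m=\lfloor n/2\rfloor$. For update streams with $D=\{0,\dots,M\}^2$, use the value-stream instance for $\phi$, which is a special case.

From now on, suppose $\kappa>10^6/\alpha^2$.

*The cycle.* Take a witness attaining $\kappa$, with scale $T$. Exchanging the players if necessary, write it as $e=(x,y)$ and $e'=(x',y)$. Put $G=g(e)$ and $G'=g(e')$. Then
$$G\le T\le G/\alpha^2,\qquad G-G'\ge\alpha\sqrt{GT}\ge\alpha^2T .$$
Let $x=x_0,\dots,x_k=x'$ be a path of length $\kappa^{-1/2}$ in $\rho_T$. Label Alice's vertex $j$ with $x_j$, and Bob's vertex $0$ with $y$. If step $j$ of the path uses the legal pair $(x_{j-1},x_j)$, label Bob's vertex $j$ with $x_j$. Otherwise it uses $(x_j,x_{j-1})$, and we label that vertex with $x_{j-1}$. Labels may repeat, since the players are given vertices and derive their inputs from them.

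The two edges at Bob's vertex $0$ carry $e$ and $e'$. The two edges at any other vertex of Bob carry one step of the path and one diagonal pair. Hence the total length $\ell=\sum_{f\text{ light}}|f|_T$ is at most $2\kappa^{-1/2}$, and
$$\sum_{f\text{ light}}g(f)\le T/\kappa\le10^{-6}\alpha^2T.\tag{5}$$

*The weights.* Give $e$ and $e'$ the weight $h=\lceil40000\,T/G\rceil$. Give each light edge the weight $m_f=\lceil1/(4\ell|f|_T)\rceil$. Then
$$40000\le h\le\kappa/16\le1/(4\ell^2)\le m_f,$$
so rounding up increases each weight by a factor less than $1.001$. From $1/|f|_T\le n|f|_T$ and $g(f)\le T|f|_T^2$ we get
$$\sum_{f\text{ light}}m_f\le n/3,\qquad\sum_{f\text{ light}}m_fg(f)\le T/3.$$
In particular, $m\le n$. The players use the labels of their $m$ vertices as inputs, and fill the remaining coordinates with zeros.

We compare $t=0$ with $t=t_1=100\sqrt h\le h/2$. Throughout this interval, each $m_f(t)$ lies between $m_f/2$ and $3m_f/2$. Thus $R'\le8\ell^2$ and $R\le4/h+8\ell^2\le6/h$.

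*The test.* Bob knows the number $N_0$ of coordinates in which he holds vertex $0$. Put $F^\circ=F-G'N_0$ and
$$\Delta=\sqrt h\,(G-G')\ge200\alpha T.$$
A coordinate contributes $G-G'$ to $F^\circ$ on edge $e$, nothing on edge $e'$, and $g(f)$ on a light edge $f$. By (5), the mean of $F^\circ$ grows by at least $t_1(G-G')/2=50\Delta$ from $t=0$ to $t=t_1$. At both values of $t$,
$$\mathrm{Var}(F^\circ)\le\tfrac32\Delta^2+\tfrac32\cdot\alpha^2T\cdot\tfrac T3\le2\Delta^2,$$
$$E[F]\le\tfrac32(2hG+T/3)\le1.3\cdot10^5\,T .$$
By Markov's inequality, $\epsilon F\le130\alpha T\le\Delta$ with probability at least $0.99$. By Chebyshev's inequality, $F^\circ$ is within $20\Delta$ of its mean with probability at least $0.995$.

So Bob's estimate of $F^\circ$ is within $21\Delta$ of the mean with probability at least $0.65$. Let him accept if it exceeds the midpoint of the two means. His acceptance probability then changes by at least $0.3$ over the interval. Proposition 11 gives
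$$0.3\le100\sqrt h\cdot\sqrt{48s\ell^2/h}.$$
Therefore $s=\Omega(\ell^{-2})=\Omega(\kappa)$. ∎

### 3.7 Algorithms with More Passes

A second pass can read the important coordinates exactly. For fixed $\epsilon$, only the witnesses with $g(e')=0$ then matter.

**Theorem 13** *Let $0<\epsilon\le1/2$ and $\kappa=\kappa(g,n,1)$. Then $\mathrm{Space}_2(g,n,\epsilon)=\tilde O(\kappa/\epsilon^2)$. Every interactive protocol for the problem uses $\Omega(\kappa)$ bits. Hence $\mathrm{Sketch}(g,n,\epsilon)=\Omega(\kappa)$, and $\mathrm{Space}_r(g,n,\epsilon)=\Omega(\kappa/r)$ for all $r$.*

**Proof.** For the upper bound, run Figure 1 with $\delta_j^2=\alpha^22^{-j}/(\lambda\kappa)$, where $\alpha=\epsilon/C$. Now $B=\tilde O(\kappa/\epsilon^2)$. By part 2 of Proposition 8, a successful sketch has at most $B$ nonzero estimates. A copy that sees more reports $0$. In the second pass, replace each nonzero estimate by the exact value $g_i$.

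Suppose $\hat g_{j,i}=0<g_i$. Part 1 of Proposition 8 supplies a different pair, of penalty zero, within $\delta_j$ of $(a_i,b_i)$ in each argument. Hence $\delta_j\ge n^{-1/2}$ and $\rho_T(a_i,b_i)\le3\delta_j$. Lemma 6, applied to the 1-witness $(a_i,b_i),(b_i,b_i)$, gives $\sqrt{g_i}\le3\delta_j\sqrt{\kappa T}$. So inequality (2) still holds, and the proofs of Theorems 9 and 10 apply.

The lower bound is a weighted version of the $L^\infty$ argument of [BJKS04]. Some communication is always necessary, so assume $\kappa\ge900$. Take a 1-witness attaining $\kappa$. It has $g(e')=0$ and $T=G=g(e)$. Label a cycle as in Theorem 12 and delete $e$. What remains is a path of length $\ell\le3\kappa^{-1/2}$ whose last edge is $e'$.

Give each edge of this path the weight $m_f=\lceil1/(100\ell|f|_T)\rceil$. Rounding at most doubles a weight, so $m=\sum_fm_f\le n$ and $\sum_fm_fg(f)\le G/50$. Draw $m$ independent edges $f_i$ with probabilities $m_f/m$. Let $Z_i$ be a uniformly random endpoint of $f_i$.

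Let $\Pi$ be the transcript of an $s$-bit protocol, followed by one bit saying whether the estimate is at least $G/2$. We condition on the shared randomness throughout. The $f_i$ are independent given $Z$, so some $i$ has $I(f_i;\Pi\mid Z)\le(s+1)/m$.

For any pair $f$ consisting of a vertex of Alice and a vertex of Bob, let $P_f$ be the distribution of $\Pi$, $Z_{-i}$, and the shared randomness when coordinate $i$ is set to $f$. Apply the calculation in (4) at each interior vertex of the path, with the masses halved. This gives
$$\big\|\sqrt{P_{\mathrm{first}}}-\sqrt{P_{e'}}\big\|_2^2\le\frac{s+1}m\cdot4m\sum_f\frac1{m_f}\le400(s+1)\ell^2,$$
where "first" denotes the first edge of the path.

Given $Z_{-i}$, the players can sample their other coordinates privately. For transcripts of private-coin protocols, the Pythagorean lemma of [BJKS04] implies
$$\big\|\sqrt{P_{(u,v')}}-\sqrt{P_{(u',v')}}\big\|_2^2\le2\big\|\sqrt{P_{(u,v)}}-\sqrt{P_{(u',v')}}\big\|_2^2,$$
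and this survives averaging over the conditioning. Take $(u,v)$ to be the first edge and $(u',v')=e'$, so that $(u,v')=e$. The total variation distance between $P_e$ and $P_{e'}$ is then at most $\ell\sqrt{800(s+1)}$.

With $e$ in coordinate $i$, we have $F\ge G$, so the last bit is $1$ with probability at least $2/3$. With $e'$ there, we have $F<G/4$ with probability at least $0.92$, so the last bit is $1$ with probability at most $1/3+0.08$. The distance is thus at least $1/4$, and $s=\Omega(\kappa)$. ∎

## 4 Related Work

### 4.1 Relationship with Particular Differences

Several known bounds follow from short evaluations of $\kappa$.

*Squares of metrics.* If $\sqrt g$ is a metric, every witness satisfies $\alpha\sqrt T\le\sqrt{g(x,x')}\le\sqrt T\rho_T(x,x')$. Hence $\kappa=\Theta(\min(n,\alpha^{-2}))$. For value streams, this covers the $L^1$ and Hamming differences of [FKSV99] and the Hellinger and Jensen–Shannon divergences considered in [AKMVV16].

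*High moments.* Let $g(x,y)=|x-y|^p$ with fixed $p>2$, and let $M\ge\lceil n^{1/p}\rceil$. By convexity, a $k$-step path covering a difference $r=|x-x'|$ has squared length at least
$$k^2/n+k^{2-p}r^p/T\ge n^{2/p-1}r^2T^{-2/p}.$$
A witness has $\alpha\sqrt T\le\frac p2T^{1/2-1/p}r$, so $\kappa=O(n^{1-2/p}\alpha^{-2})$. Conversely, take $y=0$, $x=\lceil n^{1/p}\rceil$, and $x'=x-\lceil\alpha x\rceil$, joined by unit steps. Together these give
$$\kappa=\Theta\big(\min(n,\ n^{1-2/p}\alpha^{-2})\big).$$
Up to logarithmic factors, this is the bound known for frequency moments [BJKS04, IW05, G12, G15].

*The 20% threshold.* The values $11,13,15$ used in [FKSV99] give the witness $(11,15),(13,15)$, with $g(11,13)=0$. Hence $\kappa=n$.

*Dependence on the representation.* The penalty $(\sqrt x-\sqrt y)^2$ is cheap for value streams. For update streams, the identity $(1,0)=(M,M-1)-(M-1,M-1)$ gives $\kappa=\Omega(\min(n,M\alpha^{-2}))$. Obstructions of this kind underlie the shift-invariance theorem of Guha, Indyk, and McGregor [GIM08], which gives a necessary condition for sketching a divergence.

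*Dependence on the accuracy.* In general, $\kappa$ can jump as $\alpha$ varies, and so can the true cost. Take $g(x,y)=|x-y|(1+\eta[x\text{ odd}])$ for a small constant $\eta$, with $M>n$. An $L^1$ sketch achieves error $2\eta$ in polylogarithmic space. For $\alpha\le\eta/4$, however, the witness $(x,0),(x-1,0)$ with $x\ge n$ odd gives $\kappa=\Omega(n)$. Since $\kappa(g,n,1)=O(1)$, a second pass removes this difficulty.

### 4.2 Zero-One Laws for Frequency Sums

The problem of classifying sums $\sum_i\phi(z_i)$ goes back to Alon, Matias, and Szegedy [AMS96]. Braverman and Ostrovsky [BO10] characterized the nondecreasing functions that admit polylogarithmic space.

The closest work to ours is that of Braverman, Chestnut, Woodruff, and Yang [BCWY16]. They characterized subpolynomial space, in one pass and in two, for even functions of one variable outside a class that they call nearly periodic. They also analyzed a promise problem whose cost depends on the shortest way to write one frequency as an integer combination of others. That quantity is a precursor of our metric $\rho_T$. Pettie and Wang [PW24] obtained sketches from Lévy processes, including sketches for some nearly periodic functions.

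Theorems 5 and 13 have no exceptional class. Suppose $M=n^{O(1)}$ and $\log U=n^{o(1)}$. Then one pass with $n^{o(1)}$ space suffices for every $\epsilon=n^{-o(1)}$ exactly when $\kappa(g,n,\epsilon)=n^{o(1)}$ for every such $\epsilon$. With two passes, the criterion is $\kappa(g,n,1)=n^{o(1)}$. The theorems also give the space when it is polynomial, and they apply to functions of several variables.

Li, Nguyen, and Woodruff [LNW14] reduce general turnstile algorithms to linear sketches, using very long streams, but do not determine the size of those sketches. Our hard update streams have at most $2n$ items and intermediate values of size $O(M\sqrt n)$. They do use decrements, and we make no claim of optimality for increment-only streams.

### 4.3 Earlier Work on the Techniques

Hashing coordinates into counters follows Charikar, Chen, and Farach-Colton [CCF02]. Sampling at geometric rates to estimate a sum is due to Indyk and Woodruff [IW05], and our telescoping estimator is a form of the recursive sketch of Braverman and Ostrovsky [BO13]. Counters built from random characters appear in [PW24], and 4-wise independent projections in [AMS96]. The use of Nisan's generator for additive sketches follows Indyk [I06]. Andoni, Krauthgamer, and Razenshteyn [AKR15] connected sketching with embeddings in the case of norms.

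The use of information and Hellinger distance in our lower bounds comes from [BJKS04]. Magnifying a small change by placing it in a large coordinate appears in [G12]. Proposition 11 combines the information bound with a martingale variance bound, and this is what yields the dependence on $\epsilon$ for an arbitrary penalty.

## References

[AKMVV16] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian. Sketching, embedding, and dimensionality reduction for information spaces. In *Proc. AISTATS*, 2016. arXiv:1503.05225.

[AKR15] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In *Proc. STOC*, 2015.

[AMS96] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *Proc. STOC*, 1996.

[BCWY16] V. Braverman, S. Chestnut, D. Woodruff, and L. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In *Proc. PODS*, 2016. arXiv:1601.07473.

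[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, 68(4), 2004.

[BO10] V. Braverman and R. Ostrovsky. Zero-one frequency laws. In *Proc. STOC*, 2010.

[BO13] V. Braverman and R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: Recursive sketches for frequency-based vectors on streams. In *Proc. APPROX-RANDOM*, 2013.

[CCF02] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proc. ICALP*, 2002.

[FKSV99] J. Feigenbaum, S. Kannan, M. Strauss, and M. Viswanathan. An approximate $L^1$-difference algorithm for massive data streams. In *Proc. FOCS*, 1999.

[G12] S. Ganguly. A lower bound for estimating high moments of a data stream. arXiv:1201.0253.

[G15] S. Ganguly. Taylor polynomial estimator for estimating frequency moments. In *Proc. ICALP*, 2015.

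[GIM08] S. Guha, P. Indyk, and A. McGregor. Sketching information divergences. *Machine Learning*, 72, 2008.

[I06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53(3), 2006.

[IW05] P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. In *Proc. STOC*, 2005.

[JKS08] T. S. Jayram, R. Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 4, 2008.

[LNW14] Y. Li, H. L. Nguyen, and D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proc. STOC*, 2014.

[N92] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4), 1992.

[PW24] S. Pettie and D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

[W04] D. Woodruff. Optimal space lower bounds for all frequency moments. In *Proc. SODA*, 2004.
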